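# A short counterexample to the central limit theorem for geometrically ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bradley and Häggström showed that a function of a geometrically ergodic Markov chain can have a finite second moment and yet violate the central limit theorem. We give a short proof with an explicit example on a countable state space. Up to two boundary terms, the partial sums in the example are sums of i.i.d. variables. They are not tight on the scale \(\sqrt n\), and no centering and scaling makes them converge to a nondegenerate Gaussian law.

## 1 Introduction

Consider a Markov chain \(X_0,X_1,\ldots\) on a state space \(\mathcal X\), with transition kernel \(P\) and stationary distribution \(\pi\). For \(h:\mathcal X\to\mathbb R\), put

\[
S_n=\sum_{i=1}^n h(X_i).
\]

Our subject is how much integrability of \(h\) is needed for \(S_n\) to be asymptotically normal. We write \(\pi(h)\) for \(\int h\,d\pi\), \(d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|\) for total variation distance, and \(\Rightarrow\) for convergence in distribution. The law \(N(0,0)\) is the point mass at 0.

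**Definition 1.1** The chain is *geometrically ergodic* if there are a number \(\rho<1\) and a finite function \(C\) such that

\[
d_{TV}(P^n(x,\cdot),\pi)\le C(x)\rho^n\qquad\text{for all } x\in\mathcal X \text{ and } n\ge0.
\]

It is *uniformly ergodic* if \(C\) can be chosen constant.

The classical positive result, quoted only as background, is due to Ibragimov and Linnik [14].

**Theorem 1.2** *If the chain is geometrically ergodic and \(\pi(|h|^{2+\varepsilon})<\infty\) for some \(\varepsilon>0\), then \((S_n-n\pi(h))/\sqrt n\Rightarrow N(0,\sigma^2)\) for some \(\sigma^2\ge0\).*

One may take \(\varepsilon=0\) for uniformly ergodic chains (Cogburn [8]) and for reversible geometrically ergodic chains (Roberts and Rosenthal [16]). Answering a question in [17], Häggström [11] showed that one may not do so in general. He later acknowledged [12] the priority of Bradley [3]. Other counterexamples are due to Herrndorf [13] and to Cuny and Lin [9, Proposition 3.7]; see [4, 5] for accounts of these.

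We prove the following. It contains Theorem 1.3 of [11], together with the additional assertions made there about countability, tightness and other normalizations.

**Theorem 1.3** *There are a geometrically ergodic Markov chain on a countable state space, with unique stationary distribution \(\pi\), and a function \(h\) with \(\pi(h)=0\) and \(\pi(h^2)<\infty\), such that the following hold for every initial distribution.*

(a) *The sequence \(S_n/\sqrt n\) is not tight. In particular, it does not converge in distribution to \(N(0,\sigma^2)\) for any \(\sigma^2\ge0\).*

(b) *There are no constants \(b_n\in\mathbb R\) and \(c_n>0\) for which \((S_n-b_n)/c_n\Rightarrow N(0,1)\).*

The underlying mechanism is that of [11]: on rare occasions a large value with a random sign is repeated many times, and the possible numbers of repetitions are widely spaced. In [11] these runs follow one another. The function is then built inductively, using Theorem 1.2 at each stage, and the long runs are counted by Poisson approximation. Here the runs are allowed to *overlap*. They can then be started independently at every time step, and their totals form an i.i.d. sequence. No limit theorem for dependent variables is needed, and all parameters can be written down at the outset. We also make no use of the general necessary and sufficient conditions for the \(\sqrt n\) central limit theorem in [1, 6, 7].

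The individual tools are familiar. The telescoping identity (5) below is a coboundary decomposition, of the kind used for linear processes by Phillips and Solo [15]. Laws with widely spaced atoms are the classical source of Poisson-type limits along subsequences; see Feller [10, Section XVII.9]. Using such a limit to exclude all normalizations follows Bradley [3, 4].

Section 2 constructs the chain and proves geometric ergodicity. Section 3 treats the function \(h\) and completes the proof.

## 2 The Markov chain

Let \(\mathcal X\) be the countable set of rational sequences \(x=(x(0),x(1),\ldots)\) with finitely many nonzero entries. Let \(T\) be the left shift, \((Tx)(j)=x(j+1)\). For \(m\) in the set \(M=\{1!,2!,3!,\ldots\}\), define

\[
v_m=\frac{2^{m^3}}{m^2}\,(\underbrace{1,\ldots,1}_{m^3},0,0,\ldots)\in\mathcal X .
\]

Let \(Y_i\), \(i\in\mathbb Z\), be i.i.d. elements of \(\mathcal X\) with

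\[
\mathbb P(Y_i=v_m)=\mathbb P(Y_i=-v_m)=\tfrac12\,4^{-m^3}\qquad(m\in M),
\]

and with \(Y_i=0\) otherwise. (The displayed probabilities total at most \(1/3\).) Given \(X_0\), independent of \(Y_1,Y_2,\ldots\), the chain evolves by

\[
X_n=TX_{n-1}+Y_n. \tag{1}
\]

One may think of \(X_n\) as a schedule of payments, with \(X_n(j)\) falling due \(j\) days after day \(n\). Each day the schedule advances by one step, and a new series of equal instalments may be added to it.

**Proposition 2.1** *The chain (1) has a unique stationary distribution \(\pi\) and is geometrically ergodic.*

**Proof:** We have \(\mathbb P(T^jY_0\ne0)\le\sum_{i>j}4^{-i}=4^{-j}/3\), and hence

\[
\sum_{j\ge n}\mathbb P(T^jY_0\neq0)\le 4^{-n}\qquad(n\ge0). \tag{2}
\]

By the Borel–Cantelli lemma, the series

\[
X_n^*=\sum_{j\ge0}T^jY_{n-j} \tag{3}
\]

almost surely has only finitely many nonzero terms. The process \(X^*_n\) satisfies (1), its initial value \(X_0^*\) is independent of \(Y_1,Y_2,\ldots\), and the law \(\pi\) of \(X_n^*\) does not depend on \(n\). So \(\pi\) is stationary.

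Now start (1) from \(X_0=x\), and choose \(\ell(x)\ge0\) with \(T^{\ell(x)}x=0\). For \(n\ge\ell(x)\), iterating (1) gives \(X_n=\sum_{j=0}^{n-1}T^jY_{n-j}\), so that \(\mathbb P(X_n\ne X_n^*)\le4^{-n}\) by (2). Therefore

\[
d_{TV}(P^n(x,\cdot),\pi)\le 4^{\ell(x)}\,4^{-n}. \tag{4}
\]

For \(n<\ell(x)\), the bound (4) is trivial. Averaging over \(x\) and using bounded convergence, we see that the law of \(X_n\) tends to \(\pi\) in total variation for every initial distribution. In particular, \(\pi\) is the only stationary distribution. \(\square\)

**Remark.** The chain never leaves the set \(\{x:\pi(x)>0\}\) once it is there, and \(P^n(x,y)\to\pi(y)>0\) for all \(x,y\) in this set. Restricting to it therefore makes the example irreducible and aperiodic.

## 3 The function \(h\)

We take the payment due today:

\[
h(x)=x(0).
\]

The one result we need beyond the basic facts about weak convergence is the convergence of types theorem [2, Theorem 14.2], in the following form.

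**Lemma 3.1** *Suppose that \(Z_k\Rightarrow Z\) and \(\alpha_kZ_k+\beta_k\Rightarrow Z'\), where \(\alpha_k>0\) and \(\beta_k\) are constants and neither \(Z\) nor \(Z'\) is almost surely constant. Then \(Z'\) has the law of \(\alpha Z+\beta\) for some \(\alpha>0\) and \(\beta\in\mathbb R\).*

We first check the moments of \(h\).

**Lemma 3.2** *We have \(\pi(h)=0\) and \(\pi(h^2)=e-1\).*

**Proof:** By (3), \(h(X_0^*)=\sum_{j\ge0}Y_{-j}(j)\). The terms are independent and symmetric, and

\[
\sum_{j\ge0}\mathbb E\big[Y_{-j}(j)^2\big]
=\sum_{m\in M}4^{-m^3}\,m^3\left(\frac{2^{m^3}}{m^2}\right)^{2}
=\sum_{m\in M}\frac1m=e-1 .
\]

So the series converges in \(L^2\), with mean 0 and variance \(e-1\). \(\square\)

For \(m\in M\), put \(n_m=4^{m^3}\) and \(a_m=m\sqrt{n_m}\). Thus \(Y_i=\pm v_m\) has probability \(1/n_m\), and the entries of \(v_m\) add up to \(a_m\).

**Lemma 3.3** *For every initial distribution, \(S_{n_m}/a_m\Rightarrow Z\) as \(m\to\infty\) in \(M\), where \(Z\) is the difference of two independent Poisson variables with mean \(1/2\).*

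**Proof:** Let \(g(x)=\sum_j x(j)\). Then \(g(X_i)=h(X_i)+g(TX_i)\), while (1) gives \(g(X_i)=g(TX_{i-1})+g(Y_i)\). Equating the two expressions and summing over \(i\), we obtain

\[
S_n=\sum_{i=1}^n g(Y_i)+g(TX_0)-g(TX_n). \tag{5}
\]

Since the law of \(X_n\) converges in total variation, the sequence \(g(TX_0)-g(TX_n)\) is tight. Divided by \(a_m\), it therefore tends to 0 in probability along \(n=n_m\). It remains to treat the i.i.d. sum in (5).

Let \(\varphi\) be the characteristic function of \(g(Y_1)\). For fixed \(t\in\mathbb R\) and \(m=k!\),

\[
n_m\big(1-\varphi(t/a_m)\big)=\sum_{r\in M}\frac{n_m}{n_r}\left(1-\cos\frac{ta_r}{a_m}\right).
\]

All terms are nonnegative, and the term \(r=m\) equals \(1-\cos t\). There are \(k-1\) terms with \(r<m\). Since \(1-\cos u\le u^2/2\), each of them is at most \(t^2r^2/(2m^2)\le t^2/(2k^2)\). The terms with \(r>m\) total at most \(2\sum_{r>m}4^{m^3-r^3}\le2\sum_{i>m}4^{-i}\le4^{-m}\). Hence the right-hand side tends to \(1-\cos t\), and

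\[
\varphi(t/a_m)^{n_m}\longrightarrow e^{\cos t-1}.
\]

The limit is the characteristic function of \(Z\). \(\square\)

**Proof of Theorem 1.3:** Proposition 2.1 and Lemma 3.2 give the required properties of the chain and of \(h\). Since \(a_m/\sqrt{n_m}=m\to\infty\), Lemma 3.3 shows that for every \(K>0\),

\[
\liminf_{m\to\infty}\mathbb P\left(\frac{|S_{n_m}|}{\sqrt{n_m}}>K\right)
\ge\lim_{m\to\infty}\mathbb P\left(\frac{|S_{n_m}|}{a_m}>\frac12\right)=\mathbb P(Z\ne0)>0 .
\]

This proves (a). If \((S_n-b_n)/c_n\Rightarrow N(0,1)\), then Lemma 3.1, applied along \(n_m\), would make some \(\alpha Z+\beta\) standard normal. This is impossible because \(Z\) is integer-valued, and (b) follows. \(\square\)

**Remark.** The second moment of \(h\) is the expected sum of the squared entries of \(Y_1\), namely \(\sum_{m\in M}1/m<\infty\). By (5), the partial sums are governed instead by the sum of the entries, whose second moment is \(\sum_{m\in M}m^2=\infty\). The \(m\)-th terms of the two series differ by the factor \(m^3\), which is the length of the run.
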